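# Dominated Strategies and the Dependence of Logit-Response on the Revision Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which functions of the revision process can arise as the limit invariant distribution of the logit-response dynamics. Take any finite game with at least three players, and assign a lottery over its strict Nash equilibria to every revision process under which two or more players sometimes revise together. We show that one extension of the game by strictly dominated strategies realizes the entire assignment if and only if, for each family of revising sets, the assigned probabilities are quotients of polynomials in the revision probabilities with nonnegative integer coefficients. The extension can be chosen to preserve an exact potential, and it then leaves the prediction under asynchronous learning unchanged. With two players, by contrast, the marginals of the invariant distribution do not depend on the revision process.

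**Keywords:** Logit-response dynamics, revision processes, dominated strategies, potential games.

**JEL Classification Numbers:** C72, C73, D83.

## 1 Introduction

Stochastic learning models choose among the equilibria of a game by asking where play spends its time when mistakes are rare. The answer is useful only if it survives changes in details that the modeler cannot observe. For the mistakes model, two well-known results show that it may not. Bergin and Lipman (1996) obtain any invariant distribution of the unperturbed process by letting mistake rates depend on the state. Kim and Wong (2010) keep the mistake rates fixed and select any strict equilibrium of a coordination game by adding dominated strategies; under instantaneous adjustment they also obtain mixtures with rational weights. Myatt and Wallace (2003) and Weidenholzer (2012) study related effects of dominated strategies.

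The logit-response dynamics of Blume (1993) appears to escape both difficulties. Its mistake rates are determined by the payoffs. In exact potential games with one revision at a time, it selects the potential maximizers (Blume (1997)), and dominated strategies have no bearing on those.

Alós-Ferrer and Netzer (2010) let an arbitrary probability measure $q$, the *revision process*, determine which set of players revises in each period. They characterize the stochastically stable states and give a three-player potential game in which simultaneous revisions overturn the potential maximizer. Later work has found conditions under which the asynchronous prediction survives (Marden and Shamma (2012), Alós-Ferrer and Netzer (2015)) and further cases in which it fails (Coucheney, Durand, Gaujal, and Touati (2014), Penna (2015)).

These papers ask whether the prediction changes with $q$. We ask in what ways it can change. Each game defines a map from revision processes to limit invariant distributions. Which maps occur? One might expect considerable structure. Adding revising sets can only lower the cost of a transition, so an equilibrium that is selected both when only singletons revise and when all sets revise might be selected in between. One might also expect a potential to constrain the map.

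Theorem 1 answers the question for predictions supported on strict equilibria, in games with at least three players. On each family of revising sets, the tree formula for invariant distributions forces the map to be a quotient of polynomials with nonnegative integer coefficients. Away from asynchronous learning, *this is the only restriction*. Every such map can be obtained from any given game by adding strictly dominated strategies, while preserving an exact potential if there is one. Hence the selected equilibrium can be prescribed separately for every non-asynchronous family of revising sets. If players revise independently with probability $p$, the long-run frequencies of the strict equilibria can be any positive rational functions of $p$ with rational coefficients that sum to one.

The closest antecedent is Kim and Wong (2010), from whom we take the idea of using dominated strategies. Their construction serves one fixed dynamics. Ours must serve a continuum of dynamics with a single game, whose payoffs also determine the mistake rates and may be common to all players. The construction makes the players run a finite automaton whose input is the sequence of revising sets. In this respect it is related to Mossel and Peres (2005), who show that finite automata fed with a coin of unknown bias $p$ simulate exactly the coins whose bias is a rational function of $p$ over $\mathbb Q$. Here the automaton has to be operated by myopic players whose choices cannot depend on their own previous strategy or on who else is revising.

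Section 2 sets up the model and records two cases in which the prediction is rigid. Section 3 states the characterization, and Section 4 draws its consequences. Section 5 concludes. The construction is carried out in the Appendix.

## 2 The Model and Two Benchmarks

### 2.1 Logit Choice and Revision Processes

Let $\Gamma=(I,(S_i,u_i)_{i\in I})$ be a finite game with $I=\{1,\dots,N\}$ and $S=\prod_i S_i$. Let $E\subseteq S$ be its set of strict Nash equilibria. The *waste* of choosing $s_i$ against $s_{-i}$ is
$$w_i(s_i,s_{-i})=\max_{s_i'}u_i(s_i',s_{-i})-u_i(s_i,s_{-i}).$$
A revising player chooses $s_i$ with probability $p_i^\beta(s_i,s_{-i})$ proportional to $e^{\beta u_i(s_i,s_{-i})}$. If $\nu_i(s_{-i})$ is her number of best responses, then
$$p_i^\beta(s_i,s_{-i})\le \frac{e^{-\beta w_i(s_i,s_{-i})}}{\nu_i(s_{-i})},\tag{1}$$
and the ratio of the two sides tends to one as $\beta\to\infty$. We write $\sim$ for this relation.

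A *family* is a collection $\mathcal R$ of nonempty subsets of $I$ whose union is $I$. A *revision process* is a probability measure $q$ whose support $\mathcal R^q$ is a family. In each period a *revising set* $J$ is drawn with probability $q_J$, independently of the past, and its members make independent logit choices against the current state. We write $q_i=q_{\{i\}}$ and $q_\emptyset=0$. Periods in which nobody revises would not affect the invariant distribution.

Let $Q(\mathcal R)$ be the set of processes with support $\mathcal R$. A family, or a process with that support, is *concurrent* if it contains a set with at least two members. The only other family consists of the singletons and describes *asynchronous learning*. A family is *regular* if it contains all singletons.

The chain is irreducible. We denote its invariant distribution by $\mu_q^\beta$ and put $\mu_q^*=\lim_{\beta\to\infty}\mu_q^\beta$. The states in the support of $\mu^*_q$ are *stochastically stable*. The limit $\mu_q^*$ is invariant for the *best-response dynamics*, in which revising players choose uniformly among their best responses.

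### 2.2 Dominated Strategies under Asynchronous Learning

**Definition 1.** A finite game $\hat\Gamma=(I,(\hat S_i,\hat u_i)_{i\in I})$ is a *dominated extension* of $\Gamma$ if, for all $i$, we have $S_i\subseteq\hat S_i$, $\hat u_i=u_i$ on $S$, and each strategy in $\hat S_i\setminus S_i$ is strictly dominated in $\hat\Gamma$ by a pure strategy in $S_i$.

We call the strategies in $S_i$ *old* and the others *new*.

Recall that $\rho$ is an *exact potential* if $u_i(s)=\rho(s)+\lambda_i(s_{-i})$ for some functions $\lambda_i$. Under asynchronous learning, $\mu_q^*$ is then uniform on the maximizers of $\rho$ (Blume (1997)). A maximizer never uses a strictly dominated strategy. A dominated extension with an exact potential therefore has the same asynchronous prediction as the original game.

### 2.3 Two Players

Coucheney et al. (2014) noted that two-player potential games are exceptional. The following elementary identity, which is the fixed-point equation of a two-block Gibbs sampler, gives a reason that applies to all two-player games.

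**Proposition 1.** *If $N=2$, then for every $\beta$ the two marginals of $\mu_q^\beta$ are independent of $q$.*

*Proof.* Let $\mu_1,\mu_2$ be the marginals. Let $L_i$ be the stochastic matrix of player $i$'s logit choice, and let $r_i>0$ be the probability that she revises. Invariance gives $\mu_1=(1-r_1)\mu_1+r_1\mu_2L_1$, so $\mu_1=\mu_2L_1$. Likewise $\mu_2=\mu_1L_2$. Thus $\mu_1$ is the unique invariant distribution of the positive matrix $L_2L_1$, which does not involve $q$. ∎

Distinct strict equilibria of a two-player game differ in both coordinates. Hence all revision processes whose prediction is supported on $E$ give the same prediction.

## 3 Attainable Predictions

### 3.1 A Characterization

For a family $\mathcal R$, let $\mathbb F(\mathcal R)$ be the set of functions on $Q(\mathcal R)$ that are quotients of two nonzero polynomials in $(q_J)_{J\in\mathcal R}$ with nonnegative integer coefficients. These functions are positive, and $\mathbb F(\mathcal R)$ is closed under sums, products and quotients.

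**Definition 2.** A map $F$ from the concurrent revision processes to $\Delta(E)$ is *subtraction-free* if, for each concurrent family $\mathcal R$ and each $e\in E$, the restriction of $F_e$ to $Q(\mathcal R)$ is identically zero or belongs to $\mathbb F(\mathcal R)$.

The definition imposes no relation between different families.

**Theorem 1.** *Let $\Gamma$ be a finite game with $N\ge3$ and $E\neq\emptyset$, and let $F$ map the concurrent revision processes to $\Delta(E)$. The following are equivalent.*

*(a) $F$ is subtraction-free.*

*(b) There is a dominated extension of $\Gamma$ in which $\mu_q^*=F(q)$ for every concurrent $q$.*

*If $\Gamma$ has an exact potential, or identical payoffs for all players, the extension in (b) can be chosen with the same property.*

For exact potential games with unique best responses and regular processes, the restriction to $\Delta(E)$ loses nothing. In any dominated extension of such a game, individual best responses lead from every state to $E$, so $\mu_q^*$ is supported on $E$.

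### 3.2 Necessity

That (b) implies (a) can be read off the Decomposition Lemma of Alós-Ferrer and Netzer (2010). We need a slightly more general statement later.

We use the *tree formula* (Freidlin and Wentzell (1998, Ch. 6, Lemma 3.1)). For a finite irreducible chain, the invariant probability of $s$ is proportional to the sum, over spanning trees directed to $s$, of the product of the transition probabilities along the edges.

Fix $\mathcal R$. Call a positive function $\psi(q,\beta)$ *tame* if there are $\kappa\in\mathbb F(\mathcal R)$ and $d\in\mathbb R$ such that $\psi(q,\beta)\sim\kappa(q)e^{-\beta d}$ for every $q\in Q(\mathcal R)$. For a nonempty set $Z$ of states, let $P_Z$ be the transition matrix of the chain observed only at its visits to $Z$.

**Lemma 1.** *In any finite game, each $\mu_q^\beta(s)$ is tame, and each entry of each $P_Z$ is identically zero or tame.*

*Proof.* Tame functions are closed under sums, products and quotients. By (1), the nonzero transition probabilities are tame, and the tree formula gives the first claim. For the second, remove the states outside $Z$ one at a time, as in Grassmann, Taksar, and Heyman (1985). Removing $y$ replaces $P(x,x')$ by
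$$P(x,x')+\frac{P(x,y)P(y,x')}{\sum_{x''\ne y}P(y,x'')},$$
which involves no subtraction. ∎

A bounded tame function converges either to zero on all of $Q(\mathcal R)$ or to an element of $\mathbb F(\mathcal R)$. This proves that (b) implies (a).

### 3.3 The Idea of the Construction

The converse is proved in the Appendix. It has three ingredients.

The first is a message that is almost free when one player sends it and very costly to everybody when two do. Two simultaneous revisers can then cause a large payoff loss at a small waste. The same mechanism drives the three-player example of Alós-Ferrer and Netzer (2010).

The second is a *script*, a prescribed sequence of moves among the resulting low-payoff states. Each move is cheap against exactly one profile of the opponents. A script can be completed at minimal waste only if the revising sets arrive in a prescribed order, so its rate of completion is essentially a monomial in $q$. Parallel scripts give polynomials. A completed script releases the process from its current equilibrium.

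The third is the pricing of scripts. Those designed for a family $\mathcal R$ require every set in $\mathcal R$, and those designed for larger families are cheaper. The cheapest scripts that can be executed are then the ones designed for the true family. Thus we control the time spent at each equilibrium, one family at a time.

## 4 Consequences for Equilibrium Selection

Throughout this section $N\geq3$ and $E\ne\emptyset$. As in Theorem 1, the extensions can be chosen to preserve an exact potential or identical payoffs.

### 4.1 Robustness Checks

**Corollary 1.** *Assign a nonempty set $\varphi(\mathcal R)\subseteq E$ to each concurrent family. There is a dominated extension whose set of stochastically stable states is $\varphi(\mathcal R^q)$ for every concurrent $q$. If each $\varphi(\mathcal R)$ is a singleton, these selections persist under all sufficiently small perturbations of the extension's payoffs.*

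*Proof.* Apply Theorem 1 with $F(q)$ uniform on $\varphi(\mathcal R^q)$. By Theorem 1 of Alós-Ferrer and Netzer (2010), the stable states are the minimizers of the stochastic potential. This is the least total waste of a spanning tree directed to the state, with each edge labeled by a revising set that makes it possible. It is continuous in the payoffs and depends on $q$ only through $\mathcal R^q$. Since there are finitely many families, unique minimizers persist. ∎

**Example 1.** Three players choose $a$ or $b$. Each receives 100 at $(a,a,a)$, 1 at $(b,b,b)$, and 0 otherwise. Let $\mathcal R_0=\{\{1\},\{2\},\{3\},\{1,2\}\}$. There is a dominated extension with identical payoffs that selects $(b,b,b)$ when $\mathcal R^q=\mathcal R_0$ and selects $(a,a,a)$ under every other revision process. In particular, $(a,a,a)$ is selected when only singletons revise, when all sets revise, and when everybody always revises.

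Any concurrent family can take the place of $\mathcal R_0$. So even in common-interest games, stability under one concurrent family cannot be inferred from stability under all the other families.

### 4.2 Independent Inertia

Under *independent inertia*, each player revises independently with probability $p\in(0,1)$. Discarding idle periods, we have $q_J=p^{|J|}(1-p)^{N-|J|}/(1-(1-p)^N)$. The set of stable states does not depend on $p$, but their weights can.

**Corollary 2.** *A map $F:(0,1)\to\Delta(E)$ is the limit invariant distribution of some dominated extension under independent inertia if and only if each $F_e$ is identically zero or a rational function with rational coefficients that is positive on $(0,1)$.*

*Proof.* Necessity follows from Lemma 1. For sufficiency we use Pólya's theorem, as do Mossel and Peres (2005): if a real polynomial $A$ is positive on $[0,\infty)$, then $(1+t)^nA(t)$ has nonnegative coefficients for large $n$ (Hardy, Littlewood, and Pólya (1952, pp. 57–59)).

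Put $t=p/(1-p)$. Each nonzero $F_e$ equals $t^mA(t)/B(t)$, where $m\in\mathbb Z$ and $A,B$ are integer polynomials that are positive on $[0,\infty)$. After multiplying both by $(1+t)^n$, we may assume that their coefficients are nonnegative. Under independent inertia, $t=q_{\{1,2\}}/q_1$. This substitution extends $F$ to all processes with full support. On the other concurrent families, let $F$ be a fixed point mass. The resulting map is subtraction-free, and Theorem 1 applies. ∎

In Example 1, the long-run frequency of $(b,b,b)$ can thus be made exactly $p$, or made to oscillate between values near zero and values near one any prescribed number of times. It cannot be made equal to $\sqrt p$ or to $(2p-1)^2$.

## 5 Conclusions

With two players, the revision process has no effect on either player's long-run distribution of play. With three or more, dominated strategies can make the prediction under concurrent revision any subtraction-free lottery over the strict equilibria, and an exact potential does not narrow this range. Positive robustness results must therefore rely on further structure, as in the supermodular symmetric binary-action games of Alós-Ferrer and Netzer (2015). It is not enough to verify that structure after deleting dominated strategies.

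Our extensions have many strategies and small margins of domination, and we have not tried to optimize either. We have also not characterized the attainable predictions that put weight on best-response cycles or non-strict equilibria.

## A Proof of Theorem 1

It remains to show that (a) implies (b). We describe the algebra of scripts, define the payoffs, compute the transition probabilities among recurrent classes, and finally choose the scripts.

For each concurrent family $\mathcal R$, fix a set $K\in\mathcal R$ and a player $k$ with $|K\setminus\{k\}|\ge2$. This is possible because $N\ge3$.

### A.1 Words

A *word* is a finite sequence $\omega=(A_1,\dots,A_L)$ of nonempty subsets of $I$ such that $|A_1|\ge2$, and $A_t\cap A_{t+1}=\emptyset$ whenever $|A_{t+1}|=1$. We also allow the empty word. Put $B_t=A_{t+1}$ if $t<L$ and $|A_{t+1}|=1$, and $B_t=\emptyset$ otherwise. In particular, $B_0=\emptyset$. Define
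$$\theta_t(q)=\frac{\sum_{J:\,A_t\subseteq J\subseteq A_t\cup B_t}q_J}{1-q_{B_t}}.\tag{2}$$
The *weight* of $\omega$ is $\prod_{t=1}^{L}\theta_t$, and its *rate* is $\prod_{t=1}^{L-1}\theta_t$.

A concatenation of words is a word, and weights multiply. A word is *$\mathcal R$-feasible* if its weight is positive on $Q(\mathcal R)$. Since $1-q_i=\sum_{J\ne\{i\}}q_J$, positive weights and rates belong to $\mathbb F(\mathcal R)$.

**Lemma 2.** *Let $\mathcal R$ be concurrent.*

*(i) Every element of $\mathbb F(\mathcal R)$ is a quotient of two finite sums of weights of $\mathcal R$-feasible words.*

*(ii) There is a word $\omega_{\mathcal R}$ with last letter $\{k\}$, whose other letters cover $I$, and whose rate at $q$ is positive if and only if $\mathcal R\subseteq\mathcal R^q$.*

*Proof.* The quotients in (i) form a set $\mathbb G$ that contains 1 and is closed under sums, products and quotients. For each $J\in\mathcal R$, we exhibit a feasible word ending in $J$ and show that $q_J\in\mathbb G$. This proves (i).

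If $|J|\ge2$, the word $(J)$ has weight $q_J$.

Let $J=\{i\}$ and $y=q_i/(1-q_i)$. It suffices to show that $y\in\mathbb G$, because then $q_i=y/(1+y)$ and $1/(1-q_i)=1+y$ are in $\mathbb G$. Suppose first that $A=J'\setminus\{i\}$ has at least two members for some $J'\in\mathcal R$. Then $(A,\{i\})$ has weight $(q_A+q_{A\cup\{i\}})y>0$, so $y\in\mathbb G$.

Otherwise every non-singleton in $\mathcal R$ is a pair containing $i$. Take such a pair $A$ and a player $l\notin A$. Some revising set contains $l$, so $q_l+q_{\{i,l\}}>0$. The word $(A,\{l\},\{i\})$ has weight
$$q_A\,\frac{q_l+q_{\{i,l\}}}{1-q_l}\,y>0.$$
Either $q_l=0$ or the preceding case applies to $l$. Hence again $y\in\mathbb G$.

For (ii), concatenate the words just found and append $(K\setminus\{k\},\{k\})$. The rate is positive when $\mathcal R\subseteq\mathcal R^q$, and it has a factor $q_J$ for each $J\in\mathcal R$. ∎

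### A.2 The Extension

Every strategy $x_i\in\hat S_i$ will have an *action* $\pi(x_i)\in S_i$. An old strategy is its own action. There are two kinds of new strategies.

*Messages.* For each $s_i\in S_i$ and each message $\mathsf m\in\{\mathsf a,\mathsf b,\mathsf g,\mathsf r\}$, add a strategy $(s_i,\mathsf m)$ with action $s_i$. Strategies with message $\mathsf g$ are *gates*, and those with message $\mathsf r$ are *resets*. A full or partial profile has an *alarm* if it contains at least two messages $\mathsf a$ or at least one message $\mathsf b$. For $s\in S$, let $g(s)=((s_i,\mathsf g))_{i\in I}$.

*Tokens.* We use finitely many *scripts*. A script has a *base* $s\in S$ and a word $(A_1,\dots,A_L)$ whose last letter is a singleton. It determines states $x^0=g(s),x^1,\dots,x^L$ as follows. For $i\notin A_t$, put $x^t_i=x_i^{t-1}$. For $i\in A_t$, choose a best response $s'_i$ in $\Gamma$ to $\pi(x^{t-1}_{-i})$. If $t<L$, let $x_i^t$ be a new strategy with action $s'_i$, created for this script, stage and player alone. We call it a *token*. If $t=L$, let $x_i^L=(s'_i,\mathsf r)$.

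For $i\in A_t$, the choice of $x_i^t$ against $x_{-i}^{t-1}$ is a *cue*, and the state $(x_i^t,x^{t-1}_{-i})$ is *cued* with *mover* $i$. Each cue carries a positive integer *fee*, to be specified later.

Let $G\geq 2$ exceed the length of every script. Give gates the *price* $c=G$, tokens of stage $t$ the price $c=G-t\ge2$, and resets the price $c=1$. In a cued state, the mover's strategy has the strictly lowest price, so the state determines its cue. A cued state contains no old strategy and no message $\mathsf a$ or $\mathsf b$.

Define
$$
\begin{aligned}
h_0(x)={}&\mathbf 1[x\text{ contains a reset}]+\sum_{i:\,x_i\text{ is a token}}c(x_i)+GN\,\mathbf 1[x\text{ has an alarm}]\\
&+G\cdot\#\{\text{gates in }x\}\cdot\mathbf 1[x\text{ has no alarm or contains a token}].
\end{aligned}
$$
If $x$ is not cued, let $h(x)=h_0(x)$ and let $f(x)$ be the number of new strategies in $x$. If $x$ is cued with mover $i$ and fee $n$, let $h(x)=h_0(x)-c(x_i)$ and $f(x)=N-1+n$. Let $v_i(x)=0$ if $x$ contains a reset and is not cued, and $v_i(x)=u_i(\pi(x))$ otherwise. With $M=1+2\max_{i,s}|u_i(s)|$ and $\varepsilon>0$, the payoffs are
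$$\hat u_i(x)=v_i(x)-Mh(x)-\varepsilon f(x).\tag{3}$$

These agree with $u_i$ on $S$, and they are identical across players if the $u_i$ are. If $u_i=\rho+\lambda_i$, carry out the construction for the common payoff $\rho$ and then add $\lambda_i(\pi(x_{-i}))$ to player $i$'s payoff. This affects neither dominance nor the dynamics. The last sentence of Theorem 1 therefore needs no further proof.

Let $y$ be a profile of $i$'s opponents. Best responses to $y$ are called *cheap*, with fee 0. A new strategy $x_i$ is *cheap* against $y$ if $\pi(x_i)$ is a best response to $y$ and one of the following holds.

- (C1) $x_i$ has message $\mathsf a$, and $y$ has an alarm or contains no $\mathsf a$.
- (C2) $x_i$ has message $\mathsf b$, and $y$ has an alarm.
- (C3) $x_i$ is a gate, and $y$ has an alarm and contains no token.
- (C4) $x_i$ is a reset, and $y$ contains a reset.
- (C5) The choice is a cue.

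The fee is 1 in cases (C1)–(C4). Let $\delta$ be the minimum of 1 and all positive wastes in $\Gamma$.

**Lemma 3.** *Each new strategy is strictly dominated by its action. The best responses to $y$ are all old strategies if $y$ contains a reset, and the best responses in $\Gamma$ to $\pi(y)$ otherwise. A cheap choice has waste $\varepsilon$ times its fee. Every other choice has waste at least $\delta$.*

*Proof.* Fix $y$. States containing an old strategy are not cued, so $h(s_i,y)$ and $f(s_i,y)$ are the same for all old $s_i$. Let $\Delta h$ and $\Delta f$ be the increments when $s_i$ is replaced by a new $x_i$. There are three cases.

If $(x_i,y)$ is not cued, then $\Delta f=1$ and $\Delta h$ is the increment of $h_0$. A message $\mathsf a$ or $\mathsf b$ adds zero unless it starts an alarm, in which case it adds at least $GN-G(N-1)$. A gate adds zero under (C3) and $G$ otherwise. A reset adds zero under (C4) and 1 otherwise. A token adds at least its price.

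If $(x_i,y)$ is cued with mover $i$, then $h_0$ increases by $c(x_i)$. So $\Delta h=0$, and $\Delta f$ is the fee.

If $(x_i,y)$ is cued with mover $j\ne i$, then $\Delta h=c(x_i)-c(y_j)\ge1$ and $\Delta f\geq1$.

Thus $\Delta h=0$ under (C1)–(C5), and $\Delta h\ge1$ otherwise. When $\Delta h=0$, we have $v_i(x_i,y)=v_i(\pi(x_i),y)$, so $x_i$ earns exactly $\varepsilon\Delta f>0$ less than its action. When $\Delta h\ge1$, the choice of $M$ ensures that $x_i$ earns at least 1 less than every old strategy. All claims follow. ∎

We will use the following consequence repeatedly.

> (∗) Along a sequence of cheap choices starting in $S$, the actions follow the best-response dynamics of $\Gamma$ until a reset has been chosen.

### A.3 Excursions

Fix a concurrent $\mathcal R$ and $q\in Q(\mathcal R)$. The best-response dynamics of $\hat\Gamma$ and $\Gamma$ have the same recurrent classes, and these depend on $q$ only through $\mathcal R$. Let $Z=Z(\mathcal R)\subseteq S$ contain one state from each class. Then $E\subseteq Z$.

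A *path* records a finite sequence of states together with the revising set used in each period. Repetitions are allowed. The *waste* of a path is the sum of the wastes of all choices made by revising players. Its *coefficient* is the product of $q_J$ over its periods and of $1/\nu_i$ over its choices. A path is *cheap* if all its choices are, and its *fee* is then the sum of their fees.

An *excursion* is a path between two distinct states of $Z$ with no intermediate state in $Z$. It is *minimal* if it has the least waste among excursions with the same endpoints. If there are excursions from $z$ to $z'$ and their least waste is $W$, then
$$P_Z(z,z')\sim e^{-\beta W}\sum_{\text{minimal excursions}}\text{coefficient},\tag{4}$$
and the sum is finite.

To see this, replace the choice probabilities in the transition matrix by their upper bounds in (1), and delete the rows and columns of $Z$. As $\beta\to\infty$, this matrix converges to the corresponding part of the best-response matrix. The latter has spectral radius below one, because $Z$ meets every recurrent class. Hence, for some $\beta_0$, the sum of $\text{coefficient}\times e^{-\beta_0\,\text{waste}}$ over all excursions is finite. Now (4) follows from (1) by dominated convergence.

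**Lemma 4.** *There are cheap paths that use no cues and have no intermediate state in $S$,*

*(i) from any $z\in S$ to $g(s)$ for some $s\in S$, without resets;*

*(ii) from any state containing a reset to any prescribed $z'\in S$.*

*Proof.* For (i), let $K$ revise and let all its members send $\mathsf a$. Next let a set containing $k$ revise. Player $k$ sees an alarm and sends $\mathsf b$, while the other revisers best respond. In both parts we are now at a state where somebody sends $\mathsf m$, with $\mathsf m=\mathsf b$ in (i) and $\mathsf m=\mathsf r$ in (ii).

Let each reviser send $\mathsf m$ if an opponent does, and best respond otherwise. Messages are always attached to best-response actions, so these choices are cheap. If $i$ is the only sender, a revising set that omits $i$ or has at least three members produces two senders. If there is no such set, then $\{i,j\}\in\mathcal R$ for all $j\ne i$, and two different such pairs in succession produce two senders. Once there are two senders, everybody sees one. We therefore reach a state where everybody sends $\mathsf m$.

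Now use revising sets that cover $I$. Members of $K$ keep sending $\mathsf m$. Each other player $i$ chooses a gate in (i), or $z_i'$ in (ii). Finally let $K$ revise, and let its members do the same. Every reviser sees a member of $K$ other than herself send $\mathsf m$, so all these choices are cheap. ∎

For every $s\in S\setminus E$ and every two-letter word ending in a singleton, include a *short* script with base $s$ and all fees equal to 1. All other scripts are *long*. A long script *of type $(\mathcal R,e)$* has base $e\in E$ and word $\omega\omega_{\mathcal R}$, where $\omega$ is $\mathcal R$-feasible. Player $i$'s tokens in such a script have action $e_i$, and $x^{L-1}$ consists entirely of tokens. Cues and tokens are called short or long according to their script.

For distinct $z,z'\in Z$, we now define an integer $d(z,z')\ge0$ and a function $\kappa_{zz'}(q)>0$. They will not depend on $\varepsilon$ or on the choice of long scripts and their fees.

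*Case $z\notin E$.* Consider the cheap excursions from $z$ to $z'$ that use no long cue. Let $d(z,z')$ be their least fee, and let $\kappa_{zz'}$ be the sum of the coefficients of those attaining it.

Such excursions exist. Lemma 4(i) leads to some $g(s)$. By (∗), $s$ lies in the recurrent class of $z$, so $s\notin E$. The short script with base $s$ and word $(K\setminus\{k\},\{k\})$ produces a reset when $K$ revises and then a set containing $k$ does. Lemma 4(ii) completes the excursion.

*Case $z=e\in E$.* An *opening* is a cheap path from $e$ to $g(e)$ with no reset, no long cue, and no intermediate state in $Z$. Given a script of type $(\mathcal R,e)$, a *closing* is a cheap path that

- starts at $x^{L-1}$ or at $(e_k,x^{L-1}_{-k})$,
- uses the last cue of the script in its first period and makes no other use of long cues, and
- first reaches $Z$ at its endpoint $z'$.

We omit the last cue when counting the fee of a closing. Openings and closings exist by Lemma 4 and (∗).

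The fees and coefficients of the closings do not depend on the script. Indeed, long tokens occur in no short cue, and they affect best responses and (C1)–(C4) only through their actions and the presence of a token. Renaming tokens therefore gives a bijection between the closings of any two scripts of this type. The choice between the two initial states is also immaterial. Player $k$ has action $e_k$ in both and revises at once, and every other player sees a long token of a third player in both.

Let $d(e,z')$ be the least fee of an opening plus the least fee of a closing. Let $\kappa_{ez'}$ be the product of the two corresponding sums of coefficients, taking closings from one fixed initial state.

### A.4 Transition Probabilities

Let the integer $D\geq 0$ bound all the $d(z,z')$, over all concurrent families, and put $H=(|S|+1)D+2$.

Suppose that for each concurrent $\mathcal R$ and each $e\in E$ we are given a nonempty finite list of $\mathcal R$-feasible words, with repetitions allowed, and an integer $m_e(\mathcal R)\in[0,|S|D+1]$. Create one long script of type $(\mathcal R,e)$ for each entry $\omega$ of the list.

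Let $T$ be $2^NH$ times the largest number of cues in a long script. Choose the fees so that every long cue has fee at least $2^NH$, and the fees in each script of type $(\mathcal R,e)$ sum to
$$n_e(\mathcal R)=T+(2^N-|\mathcal R|)H+m_e(\mathcal R).\tag{5}$$
Finally, choose $\varepsilon$ so that $\varepsilon(T+2^NH)<\delta$.

For a fixed $\mathcal R$, write $n_e=n_e(\mathcal R)$, and let $\Theta_e$ be the sum of the rates of the words of the scripts of type $(\mathcal R,e)$. For $z\in Z\setminus E$, put $n_z=0$ and $\Theta_z=1$.

**Lemma 5.** *For every concurrent $\mathcal R$, every $q\in Q(\mathcal R)$ and all distinct $z,z'\in Z$,*
$$P_Z(z,z')\sim\Theta_z(q)\,\kappa_{zz'}(q)\,e^{-\beta\varepsilon(n_z+d(z,z'))}.$$

*Proof.* If $z\notin E$, there is a cheap excursion with fee at most $D<2^NH$. Minimal excursions are therefore cheap and use no long cue, and (4) gives the claim.

Let $z=e\in E$. We determine all minimal excursions from $e$ to $z'$.

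*Step 1: Candidates.* Consider a long script with base $e$. A *run* starts at $g(e)$ and proceeds as follows for $t=1,\dots,L-1$. First, a set $J$ with $A_t\subseteq J\subseteq A_t\cup B_t$ revises, and the members of $A_t$ use their stage-$t$ cues. Then, if $B_t\neq\emptyset$, the set $B_t$ revises any number of times, possibly zero. Whenever the member $i$ of $B_t$ revises during stage $t$, she chooses $e_i$.

Runs are cheap, and best responses along them are unique. By (2), their coefficients sum to the rate of the script's word. Every run ends at one of the two initial states of a closing.

For a script of type $(\mathcal R,e)$, a least-fee opening, a run and a least-fee closing together form an excursion with fee
$$n_e+d(e,z')<T+(2^N-|\mathcal R|+1)H\le T+2^NH.\tag{6}$$
By the choice of $\varepsilon$, every minimal excursion is cheap and has fee at most $n_e+d(e,z')$. Fix a minimal excursion.

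*Step 2: It uses each cue of one long script exactly once, and no other long cue.* By (∗), the actions remain equal to $e$ until a reset is chosen. Since $z'\neq e$, a reset is chosen. A first reset cannot be chosen under (C4), so it is the last cue of some script.

For $t<L$ and $j\in A_t$, the definition of a word provides a player $i\in A_{t+1}\setminus\{j\}$. Her cue requires the token $x_j^t$ to be present, and a token is cheap only through its own cue. By backward induction, all the other cues of the script have been used earlier.

In particular, two distinct players $i,j\in A_1$ have seen $g(s)_{-i}$ and $g(s)_{-j}$, where $s$ is the base. The actions were equal to $e$ at those times, so $s=e$ and the script is long. Its fees sum to at least $T$. One further use of a long cue would contradict (6).

*Step 3: The cues of each stage are used simultaneously.* Let $X_t$ be the set of states that agree with $x^t$ outside $B_t$. Let $\tau_L$ be the period of the last cue. The state just before $\tau_L$ lies in $X_{L-1}$.

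Suppose that the state just before $\tau_{t+1}$ lies in $X_t$, where $t\geq 1$. Each $i\in A_t$ then holds $x_i^t$. She chose it exactly once and has held it ever since. If $i\in A_t$ had used her stage-$t$ cue strictly before $j\in A_t$ did, then $j$ would have seen $x_i^t$, whereas $j$'s cue requires $x_i^{t-1}$. So all stage-$t$ cues are used in one period $\tau_t<\tau_{t+1}$. The preceding state agrees with $x^{t-1}$ outside $i$ for every $i\in A_t$, and hence lies in $X_{t-1}$.

By induction we obtain $\tau_1<\dots<\tau_L$. The state just before $\tau_1$ is $g(e)$, so the excursion begins with an opening.

*Step 4: The periods from $\tau_1$ to $\tau_L-1$ form a run.* Let $1\le t<L$ and $j\notin A_t\cup B_t$. Since $B_{t-1}\subseteq A_t$, player $j$ holds $x_j^{t-1}=x_j^t$ just before $\tau_t$, and she also holds it just before $\tau_{t+1}$. If she revised in one of the periods $\tau_t,\dots,\tau_{t+1}-1$, she would have to choose this strategy again.

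For a token, Step 2 excludes this. For a gate, (C3) excludes it: in period $\tau_1$ she sees no alarm, and in the later periods she sees a token. Thus the revising set at $\tau_t$ lies between $A_t$ and $A_t\cup B_t$. Members of $A_t$ do not revise again before $\tau_{t+1}$, so the revising set in any intervening period is $B_t$.

It remains to check the choices of the members of the sets $B_t$. Each state in this segment agrees with some $x^t$, $t<L$, in all but at most one coordinate. It therefore contains at most one $\mathsf a$, and by (C2) and induction it has no alarm. It contains no reset either.

Replace each choice made by the member $i$ of $B_t$ during stage $t$ by the best response $e_i$. The cues of the script are unaffected. The only other choices that could be affected are those of players $j$ who revise alongside the last mover in period $\tau_L$. These players see a long token, no alarm and no reset, and they use no long cue. They therefore choose $e_j$ or $(e_j,\mathsf a)$, and both remain cheap after the replacement. If the replacement changed anything, it would give an excursion with a smaller fee. Hence the segment is a run.

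*Step 5: Conclusion.* Let the script have type $(\mathcal R',e)$. It has a run, so its rate at $q$ is positive. Lemma 2(ii) gives $\mathcal R'\subseteq\mathcal R$. If the inclusion were strict, (5) would give $n_e(\mathcal R')\ge T+(2^N-|\mathcal R|+1)H$, contrary to (6). So $\mathcal R'=\mathcal R$, and the rest of the excursion is a closing.

By minimality, the opening and the closing have least fees. The minimal excursions are therefore exactly the candidates of Step 1, and each decomposes uniquely. Their coefficients sum to $\Theta_e\kappa_{ez'}$, and (4) completes the proof. ∎

### A.5 Choosing the Scripts

First apply Lemma 5 with every list consisting of the empty word and every $m_e(\mathcal R)=0$. By Lemma 1, $\Theta_z\kappa_{zz'}\in\mathbb F(\mathcal R)$. Since $\Theta_z\in\mathbb F(\mathcal R)$, it follows that $\kappa_{zz'}\in\mathbb F(\mathcal R)$.

Fix $\mathcal R$. For $z\in Z$, let $V_z$ be the least sum of $d$ over the edges of a spanning tree of $Z$ directed to $z$. Let $\Phi_z$ be the sum, over the trees attaining $V_z$, of the product of $\kappa$ over the edges. Then $0\le V_z\le|S|D$ and $\Phi_z\in\mathbb F(\mathcal R)$. Neither depends on the lists or on the integers $m_e$, so we may use them to choose these data.

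The invariant distribution of $P_Z$ is $\mu_q^\beta(\cdot\mid Z)$. A tree directed to $z$ has exactly one edge leaving each state other than $z$. Apply the tree formula and Lemma 5, and divide by the common factor $\prod_{z'\in Z}\Theta_{z'}e^{-\beta\varepsilon n_{z'}}$. For any choice of the data, this gives
$$\mu_q^\beta(z\mid Z)\ \propto\ (1+o(1))\,\frac{\Phi_z(q)}{\Theta_z(q)}\,e^{\beta\varepsilon(n_z-V_z)}.\tag{7}$$

Let $E^+$ be the set of $e\in E$ for which $F_e$ is nonzero on $Q(\mathcal R)$. Put $m_e(\mathcal R)=V_e+1$ for $e\in E^+$, and $m_e(\mathcal R)=V_e$ otherwise. By (5), $n_z-V_z$ is maximal exactly on $E^+$.

For $e\in E^+$, assumption (a) gives $\Phi_e/F_e\in\mathbb F(\mathcal R)$. By Lemma 2(i), we can write $\Phi_e/F_e=\alpha_e/\gamma_e$, where $\alpha_e$ and $\gamma_e$ are sums of weights of feasible words. Since weights multiply under concatenation,
$$\alpha_e\prod_{e'\in E^+\setminus\{e\}}\gamma_{e'}$$
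is again such a sum. Take its words as the list for $(\mathcal R,e)$. For $e\notin E^+$, take the empty word alone.

The rate of $\omega\omega_{\mathcal R}$ is the weight of $\omega$ times the rate of $\omega_{\mathcal R}$. Hence, on $E^+$, $\Theta_e$ equals $\Phi_e/F_e$ times a factor that does not depend on $e$.

Make these choices for all concurrent families at once. There are finitely many, so the result is one finite game, which is a dominated extension by Lemma 3. By (7), $\mu_q^\beta(\cdot\mid Z)\to F(q)$ for every concurrent $q$.

Finally, $\mu_q^*$ is invariant for the best-response dynamics. It is therefore supported on the recurrent classes, and it gives a class positive mass if and only if it gives positive mass to the representative of that class in $Z$. Thus $\mu_q^*(Z)>0$ and $\mu_q^*(\cdot\mid Z)=F(q)$. Only the singleton classes in $E^+$ carry mass, so $\mu_q^*=F(q)$. ∎
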